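# INEXACT PROXIMAL POINT ALGORITHMS IN METRIC SPACES: EXACT ERROR THRESHOLDS FOR LINEAR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Li, Lopez, and Yao proved linear convergence of two inexact proximal point algorithms on Hadamard manifolds under metric subregularity, for relative errors tending to zero. We remove the manifold structure and the curvature assumption, and determine how large a fixed relative error may be. We consider monotone vector fields with a nonempty closed zero set on a complete metric space, where a vector is a geodesic along which all distance functions are convex. This includes accretive operators on arbitrary Banach spaces. Let $Q$ be the product of a modulus of subregularity along the iteration and an upper bound for the proximal parameters. We find the error thresholds of both algorithms, which equal $1/(8Q+3)$ and $1/(8Q+1)$ when $4Q$ is an integer, and the optimal linear rate for every smaller error. For the first algorithm, the exact constants are proved for nonincreasing parameters. Accretive operators, not required to be maximal, attain these rates and produce divergence at the thresholds.

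**Key words.** inexact proximal point algorithms, metric subregularity, relative error, monotone vector fields, accretive operators

**AMS subject classifications.** 47J25, 47H06, 49J40, 65K10

## 1. Introduction

Many equilibrium problems are monotone only with respect to a non-Euclidean distance, such as a Riemannian distance or an $\ell^1$ or $\ell^\infty$ norm [8, 15]. Their proximal subproblems can rarely be solved exactly. We ask how much geometry, and how much accuracy, the proximal point algorithm needs in order to converge linearly.

In Hilbert spaces, Rockafellar [18] obtained a linear rate for summable relative errors when the inverse operator is Lipschitz continuous at zero. Luque [17] allowed nonunique solutions, Leventhal [14] formulated the hypothesis as metric subregularity, and Rockafellar [19] sharpened the conclusions about the iterates. Fixed relative errors can cause divergence, which Solodov and Svaiter [20] prevented by adding a projection step.

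The algorithm was extended to monotone vector fields $A$ on Hadamard manifolds in [15], and rates under a growth condition were obtained in [21]. Wang, Li, Lopez, and Yao [22] studied the two inexact schemes

$$\lambda_n\exp_{y_n}^{-1}x_n\in A(y_n),\qquad d(x_{n+1},y_n)\le\varepsilon_n, \tag{IP$_1$}$$

$$d\big(0,\,A(x_{n+1})-\lambda_n\exp_{x_{n+1}}^{-1}x_n\big)\le\lambda_n\varepsilon_n. \tag{IP$_2$}$$

Their main theorem [22, Theorem 3.4] gives linear convergence if $\sup_n\lambda_n<\infty$ and $\varepsilon_n=o(d(x_n,x_{n+1}))$. It assumes that $A$ is maximal monotone and either globally subregular, or subregular near each zero with $\sum\varepsilon_n<\infty$.

Later work gives linear rates in $p$-uniformly convex spaces [2, 13]. For convex minimization on Hadamard manifolds, the recent paper [16] uses either summable relative errors or a projection step. These arguments rest on variants of the one-step inequality

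$$d^p(x_{n+1},z)+c\,d^p(x_{n+1},x_n)\le d^p(x_n,z),\qquad z\in A^{-1}(0),\quad c>0. \tag{1.1}$$

This inequality fails without uniform convexity (Example 6.1). For error-free iterations, one can instead combine a rate of asymptotic regularity with an error bound, as in [12]. That approach does not identify the admissible errors or the best rate.

Our main result, Theorem 3.5, determines both in arbitrary complete metric spaces. Let $\kappa$ be a modulus of subregularity, let $\lambda_n\le\lambda$, and put $Q=\kappa\lambda$ and $k=\lceil4Q\rceil$. Define

$$\delta_1^*(Q)=\frac{k-2Q}{k^2+2k-2Q},\qquad \delta_2^*(Q)=\frac{k-2Q}{k^2+2Q}. \tag{1.2}$$

We prove that IP$_i$ converges linearly whenever $\varepsilon_n\le\delta\,d(x_n,x_{n+1})$ with $\delta<\delta_i^*(Q)$, and we compute the worst-case rate for every such $\delta$. At $\delta=\delta_i^*(Q)$ convergence can fail. For IP$_1$, the exact constants are proved for nonincreasing $\{\lambda_n\}$; for other bounded parameter sequences we obtain a smaller positive tolerance. The linear and superlinear convergence assertions of [22, Theorem 3.4] follow as special cases.

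Optimality refers to the whole class of spaces and fields defined in section 2, and our extremal operators are not claimed to be maximal. On Hadamard manifolds the constants can be improved, and Proposition 5.2 gives the exact ones for IP$_2$. As $Q\to\infty$, nonpositive curvature enlarges the threshold of IP$_2$ only by a factor tending to four.

In place of (1.1) we use a two-index inequality of the kind introduced for nonlinear semigroups by Crandall and Liggett [7] and Kobayashi [11]. Recursive bounds on all pairwise distances also underlie the sublinear estimates for Krasnosel'skii–Mann iterations in [1, 4, 6]. The idea of proving tightness by realizing such bounds in a sup-norm space is due to Bravo and Cominetti [3]. Our additional step is to subtract the accumulated errors from the distances. Subregularity then leads to an obstacle problem that can be solved exactly.

Section 2 sets up the framework. Section 3 contains the main theorem, section 4 treats finite termination, and section 5 gives applications. The examples proving optimality are in section 6.

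## 2. Preliminaries

Throughout, $(X,d)$ is a complete metric space. A *vector at* $x$ is a curve $\gamma$, defined on $[0,a]$ with $a>0$ or on $[0,\infty)$, such that

- $\gamma(0)=x$ and $d(\gamma(s),\gamma(t))=|\gamma|\,|s-t|$ for a constant $|\gamma|\ge0$;
- $t\mapsto d(\gamma(t),y)$ is convex for every $y\in X$.

These are the straight geodesics of [9]. We write $T_xX$ for the set of vectors at $x$. For $\gamma,\eta\in T_xX$, put

$$\gamma[y]:=\lim_{t\downarrow0}\frac{d(\gamma(t),y)-d(x,y)}t,\qquad |\gamma-\eta|:=\limsup_{t\downarrow0}\frac{d(\gamma(t),\eta(t))}t .$$

Convexity and the triangle inequality give

$$\gamma[y]\le\frac{d(\gamma(t),y)-d(x,y)}t,\qquad \gamma[x]=|\gamma|,\qquad \big|\gamma[y]-\eta[y]\big|\le|\gamma-\eta|. \tag{2.1}$$

**Definition 2.1.** A *vector field* $A$ assigns to each $x$ a possibly empty set $A(x)\subseteq T_xX$. It is *monotone* if

$$\gamma[y]+\eta[x]\ge0\qquad\text{for all }x,y\in X,\ \gamma\in A(x),\ \eta\in A(y).$$

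Its zero set $S$ consists of the points $x$ for which $A(x)$ contains a constant curve.

We always assume that $A$ is monotone and that $S$ is nonempty and closed. For the corresponding notion in Hadamard spaces, see [5].

*Example 2.1.* Let $M$ be a complete simply connected Riemannian manifold without focal points. This means that $\langle J,J'\rangle>0$ at positive times for every nontrivial Jacobi field with $J(0)=0$. The class contains all Hadamard manifolds, as well as manifolds with curvature of both signs [10].

The exponential maps of $M$ are diffeomorphisms, and the condition on $J$ makes the Hessian of $d(\cdot,y)$ positive semidefinite away from $y$. Hence each tangent vector $v$ at $x$ defines a vector $\gamma(t)=\exp_x(tv)$, and

$$\gamma[y]=-\langle v,\exp_x^{-1}y\rangle/d(x,y)\qquad(y\ne x).$$

Moreover, $|\gamma-\eta|$ is the norm of the difference of the initial velocities. Thus Definition 2.1 is the monotonicity used in [15, 22].

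*Example 2.2.* In a Banach space, identify $v$ with the ray $x+tv$. An operator is *accretive* if $\|x-y\|\le\|x-y+s(u-v)\|$ for all $s\ge0$, $u\in A(x)$, and $v\in A(y)$. The right side is at most

$$\tfrac12\|x+2su-y\|+\tfrac12\|x-y-2sv\|.$$

Subtracting $\|x-y\|$, dividing by $s$, and letting $s\downarrow0$ shows that accretive operators are monotone.

Call $y$ an *$\varepsilon$-proximal point of $x$ with parameter $\lambda>0$* if there are $\gamma\in A(y)$ and $\eta\in T_yX$ with $\eta(1/\lambda)=x$ and $|\gamma-\eta|\le\lambda\varepsilon$. The two algorithms take the following form.

**Algorithm IP$_1$.** Given $x_n$, take a $0$-proximal point $y_n$ of $x_n$ with parameter $\lambda_n$, and choose $x_{n+1}$ with $d(x_{n+1},y_n)\le\varepsilon_n$.

**Algorithm IP$_2$.** Given $x_n$, take an $\varepsilon_n$-proximal point $x_{n+1}$ of $x_n$ with parameter $\lambda_n$.

As in [22], the results concern any sequence satisfying these rules. We say that it has *relative error at most* $\delta\in[0,1)$ if $\varepsilon_n\le\delta\,d(x_n,x_{n+1})$ for all $n$.

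Suppose that $\lambda_n\le\lambda$. Put $p_0=x_0$ and, for $n\ge1$,

$$\begin{aligned}
&p_n=y_{n-1},&&e_n=d(p_{n-1},x_{n-1})&&\text{for IP}_1,\\
&p_n=x_n,&&e_n=\varepsilon_{n-1}&&\text{for IP}_2.
\end{aligned}$$

Let $\gamma_n\in A(p_n)$ be the vector used to produce $p_n$. For $n\ge1$, set

$$c_n=\lambda/\lambda_{n-1}\ge1,\qquad \sigma_n=|\gamma_n|/\lambda .$$

For $0\le m\le n$, define

$$u_{m,n}=d(p_m,p_n)-\sum_{j=m+1}^ne_j .$$

**Lemma 2.2.** *For both algorithms, all $z\in S$, and all admissible indices,*

$$d(p_n,z)\le d(p_{n-1},z)+e_n,\qquad u_{m,n}\le2d(p_m,S), \tag{2.2}$$

$$c_n\sigma_n\le u_{n-1,n}+2e_n, \tag{2.3}$$

$$\frac{u_{m,n}-u_{m,n-1}}{c_n}\le\frac{u_{m-1,n}-u_{m,n}+2e_m}{c_m}\qquad(1\le m<n). \tag{2.4}$$

*If the relative error is at most $\delta$ and $b=2\delta/(1-\delta)$, then*

$$2e_{n+1}\le b\,c_n\sigma_n\ \text{ for IP}_1,\qquad 2e_n\le b\,u_{n-1,n}\ \text{ for IP}_2. \tag{2.5}$$

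*Proof.* By (2.1), both algorithms satisfy

$$\gamma_n[y]\le\lambda_{n-1}\big(d(p_{n-1},y)-d(p_n,y)+e_n\big)\qquad(y\in X). \tag{2.6}$$

Monotonicity gives $\gamma_n[z]\ge0$, which proves the first part of (2.2). Summing it yields

$$d(p_m,p_n)\le d(p_m,z)+d(p_n,z)\le2d(p_m,z)+\sum_{j=m+1}^ne_j,$$

and the second part follows. Taking $y=p_n$ in (2.6) gives (2.3).

Next, insert (2.6) in $\gamma_m[p_n]+\gamma_n[p_m]\ge0$. This gives (2.4), because

$$\begin{aligned}
d(p_{m-1},p_n)-d(p_m,p_n)+e_m&=u_{m-1,n}-u_{m,n}+2e_m,\\
d(p_m,p_{n-1})-d(p_m,p_n)+e_n&=u_{m,n-1}-u_{m,n}.
\end{aligned}$$

For IP$_1$ we have $d(x_{n-1},p_n)=c_n\sigma_n$, so $e_{n+1}\le\delta(c_n\sigma_n+e_{n+1})$. For IP$_2$ we have $e_n\le\delta(u_{n-1,n}+e_n)$. These inequalities give (2.5). ∎

The cancellation of $e_n$ from (2.4) is what makes an exact analysis possible.

## 3. Metric subregularity and rate of convergence

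**Definition 3.1.** The field $A$ is *metrically subregular on $U\subseteq X$ with modulus $\kappa>0$* if

$$d(x,S)\le\kappa|\gamma|\qquad\text{for all }x\in U,\ \gamma\in A(x).$$

For $\bar x\in S$, let $\operatorname{sreg}_{\bar x}A$ be the infimum of these moduli over all neighborhoods $U$ of $\bar x$.

We first construct the function that describes the rates. For $\mu\in[0,1)$, $\theta\in(0,\pi/2]$, and integers $j\ge0$, put

$$a_j=\cos^j\theta\,\big(\cos j\theta-\mu\cot\theta\sin j\theta\big).$$

At $\theta=0$ use the limiting value $a_j=1-\mu j$. For $Q>0$ and $k=\lceil4Q\rceil$, define

$$\Phi(\theta,\mu)=\sum_{j\ge1,\ j\theta<\pi/2}\max\{a_j,0\},\qquad \mu^*=\mu^*(Q)=\frac{2(k-2Q)}{k(k+1)} .$$

**Lemma 3.2.** *For $0\le\mu\le\mu^*$, the equation $\Phi(\theta,\mu)=2Q$ has exactly one solution $\theta\in[0,\pi/2)$. The function*

$$r(Q,\mu):=\cos^2\theta$$

*is continuous and increasing in each variable. It equals $1$ exactly when $\mu=\mu^*$, and $(1-\mu)\,r(Q,\mu)\le2Q$.*

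*Proof.* For $0<j\theta<\pi/2$,

$$a_j=\cos^j\theta\,\cos j\theta\,\Big(1-\mu\frac{\tan j\theta}{\tan\theta}\Big).$$

The quotient of tangents starts at $j$ and is nondecreasing, since its logarithmic derivative is $2j/\sin2j\theta-2/\sin2\theta\ge0$. Hence each summand of $\Phi$, extended by zero for $j\theta\ge\pi/2$, is continuous and nonincreasing in both variables.

The sum is locally finite away from $(0,0)$ and tends to $+\infty$ at $(0,0)$. Its first term is $(1-\mu)\cos^2\theta$. So $\Phi$ is strictly decreasing in $\theta$, and it vanishes at $\theta=\pi/2$.

Since $1/(k+1)\le\mu^*<1/k$, we have

$$\Phi(0,\mu^*)=k-\mu^*k(k+1)/2=2Q,$$

and $\Phi(0,\mu)>2Q$ for $\mu<\mu^*$. All the assertions follow. ∎

The next lemma solves the obstacle problem associated with (2.2) and (2.4). The concave extension in part (ii) is needed for variable parameters.

**Lemma 3.3.** *Let $0\le\mu\le\mu^*$ and $\rho=r(Q,\mu)$.*

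(i) *There is a nondecreasing sequence $g$, eventually equal to $2Q$, with $g(0)=0$ and $g(1)=\rho(1-\mu)$, such that*

$$g(j)=\min\Big\{2Q,\ \tfrac12\big(\rho^{-1}g(j+1)+g(j-1)+\mu\big)\Big\}\qquad(j\ge1), \tag{3.1}$$

$$g(i+j)\le g(i)+\rho^ig(j)\qquad(i,j\ge0). \tag{3.2}$$

(ii) *If $\mu<\mu^*$, there is a concave nondecreasing function $f:[0,\infty)\to[0,2Q]$ with $f(0)=0$ and $f(1)=\rho(1-\mu)$, such that*

$$f(t)=\min\Big\{2Q,\ \tfrac12\big(\rho^{-1}f(t+1)+f(t-1)+\mu\big)\Big\}\qquad\text{for all real }t\ge1. \tag{3.3}$$

*Proof.* (i) Let $\theta$ be as in Lemma 3.2. If $\theta>0$, then $a_j$ has the sign of $\cos(j\theta+\omega)$, where $\omega=\arctan(\mu\cot\theta)$, and $a_1>0$. Let $K\ge1$ be the largest integer with $K\theta+\omega<\pi/2$. If $\theta=0$, let $K=k$. In both cases the positive summands of $\Phi$ are $a_1,\dots,a_K$, and $a_{K+1}\le0$.

The numbers $\cos\theta\,e^{\pm \mathrm i\theta}$ are the roots of $\zeta^2=\rho(2\zeta-1)$. Therefore, also when $\theta=0$,

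$$a_{j+1}=\rho(2a_j-a_{j-1}),\qquad a_0=1,\qquad a_1=\rho(1-\mu).$$

Summing this recursion, we see that $G_j=a_1+\dots+a_j$, with $G_0=0$, satisfies

$$G_{j+1}=\rho(2G_j-G_{j-1}-\mu)\qquad(j\ge1). \tag{3.4}$$

Put $g(j)=G_{\min\{j,K\}}$. Since $G_K=2Q\ge G_{K+1}$, (3.4) gives (3.1) for $j\le K$. For $j>K$, (3.1) is immediate.

Equation (3.4) also gives $a_{j+1}=\rho a_j-(1-\rho)G_j-\rho\mu\le\rho a_j$ for $1\le j<K$. So each increment of $g$ is at most $\rho$ times the preceding one. This implies (3.2).

(ii) Let $\mathcal C$ be the set of concave nondecreasing functions $h:[0,\infty)\to[0,2Q]$ with $h(t)=th(1)$ on $[0,1]$. For $t\ge1$, define $Th(t)$ by the right side of (3.3) with $h$ in place of $f$. On $[0,1]$, put $Th(t)=t\,Th(1)$.

To see that $Th\in\mathcal C$, it suffices to check concavity at $1$. This is clear if $Th(1)=2Q$. Otherwise the right derivative at $1$ is

$$\tfrac12\big(\rho^{-1}h'_+(2)+h(1)\big)\le\tfrac12\big(\rho^{-1}(h(2)-h(1))+h(1)\big)\le\frac{h(2)}{2\rho}\le Th(1),$$

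and $Th(1)$ is the left derivative.

The map $T$ preserves order, and $h_0(t)=2Q\min\{t,1\}$ is the largest member of $\mathcal C$. Thus $T^ih_0$ decreases to a solution $f\in\mathcal C$ of (3.3). By (3.1) and induction on $i$, we have $f\ge g$ at the integers.

It remains to prove that $f(1)=g(1)$. The difference $\psi=f-g$ vanishes at $0$ and $K$, and

$$2\psi(j)\le\rho^{-1}\psi(j+1)+\psi(j-1)\qquad(1\le j<K).$$

The sequence $H(j)=\cos^j\theta\sin j\theta$ satisfies this relation with equality, vanishes at $0$, and is positive for $1\le j\le K$. Suppose that $L=\max_{1\le j\le K}\psi(j)/H(j)$ is positive, and let $j$ be the largest maximizer. Then $j<K$ and

$$2LH(j)=2\psi(j)<L\big(\rho^{-1}H(j+1)+H(j-1)\big)=2LH(j),$$

a contradiction. Hence $\psi(1)=0$. ∎

**Lemma 3.4.** *Let $\{x_n\}$ be generated with $\lambda_n\le\lambda$ and relative error at most $\delta$. Suppose that $A$ is metrically subregular with modulus $\kappa$ on $\{p_n:n\ge1\}$. Put $Q=\kappa\lambda$ and $b=2\delta/(1-\delta)$. Let $0\le\mu<\mu^*$ and $\rho=r(Q,\mu)$, and assume one of the following:*

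(a) *the algorithm is IP$_2$ and $b\le\mu/(1-\mu)$;*

(b) *the algorithm is IP$_1$, $\{\lambda_n\}$ is nonincreasing, and $b\le\mu\rho$;*

(c) *the algorithm is IP$_1$ and $b\le\mu\rho^2/(2Q+\mu\rho)$.*

*Set $B=2d(x_0,S)/(\rho(1-\mu))$. Then $\sigma_n\le B\rho^n$ for $n\ge1$, and there is $\bar x\in S$ such that*

$$d(x_n,\bar x)\le2QB\Big(1+\frac{\mu}{(1-\mu)(1-\rho)}\Big)\rho^n\qquad(n\ge0). \tag{3.5}$$

*Proof.* Take $f$ from Lemma 3.3 and put $t_{m,n}=\sum_{j=m+1}^nc_j$. We prove by induction on $m$ that

$$u_{m,n}\le B\rho^mf(t_{m,n})\qquad(n\ge m), \tag{3.6}$$

and, for $m\ge1$, that

$$2e_m\le\mu B\rho^mc_m,\qquad\sigma_m\le B\rho^m. \tag{3.7}$$

In case (c) we include the stronger bound $2e_m\le\mu B\rho^m$ in the induction.

For $m=0$ and $n\ge1$, (2.2) gives $u_{0,n}\le Bf(1)\le Bf(t_{0,n})$. Now let $m\ge1$, and assume the assertions for all smaller indices. Since $f$ is concave and $c_m\ge1$,

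$$u_{m-1,m}\le B\rho^{m-1}f(c_m)\le(1-\mu)B\rho^mc_m. \tag{3.8}$$

We first bound $e_m$. In case (a), the bound follows from (2.5) and (3.8). For IP$_1$ we have $e_1=0$, so let $m\ge2$. In case (b),

$$2e_m\le b\,c_{m-1}\sigma_{m-1}\le\mu B\rho^mc_m,$$

because $c_{m-1}\le c_m$. In case (c), (2.3) and (2.5) give

$$2e_m\le b(u_{m-2,m-1}+2e_{m-1})\le bB\rho^{m-2}(2Q+\mu\rho)\le\mu B\rho^m.$$

In every case, (2.3) and (3.8) now complete the proof of (3.7).

Write $W=B\rho^m$. Subregularity and (2.2) yield

$$d(p_m,S)\le Q\sigma_m\le QW,\qquad u_{m,n}\le2QW. \tag{3.9}$$

Suppose that (3.6) fails. Take the least $n$ for which it does, and put $t=t_{m,n}$. Then $n>m$, so $t\ge c_n\ge1$, and (3.9) forces $f(t)<2Q$. By the minimality of $n$ and the concavity of $f$,

$$\frac{u_{m,n}-u_{m,n-1}}{c_n}>W\,\frac{f(t)-f(t-c_n)}{c_n}\ge W\big(f(t)-f(t-1)\big).$$

The function $c\mapsto\rho^{-1}f(t+c)-f(t)$ is concave and nonnegative at $0$, so its quotient by $c$ is nonincreasing. Hence

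$$\begin{aligned}
\frac{u_{m-1,n}-u_{m,n}+2e_m}{c_m}
&\le W\Big(\frac{\rho^{-1}f(t+c_m)-f(t)}{c_m}+\mu\Big)\\
&\le W\big(\rho^{-1}f(t+1)-f(t)+\mu\big)\\
&=W\big(f(t)-f(t-1)\big),
\end{aligned}$$

where the equality is (3.3). These two estimates contradict (2.4), and the induction is complete.

For convergence we need a bound on the errors that does not involve $c_n$:

$$e_n\le\frac{\mu}{1-\mu}\,QB\rho^{n-1}. \tag{3.10}$$

In case (a), this follows from (2.5) and (3.6). In cases (b) and (c) we have $b\le\mu\rho$, using $2Q\ge\rho(1-\mu)$ in case (c). Then (2.3), (2.5), and (3.6) give $e_{n+1}\le\mu\rho(QB\rho^{n-1}+e_n)$, and (3.10) follows by induction.

Consequently, for $n\ge m$,

$$d(p_m,p_n)\le QB\rho^m\Big(2+\frac{\mu}{(1-\mu)(1-\rho)}\Big).$$

So $\{p_n\}$ converges, and its limit $\bar x$ lies in $S$ by (3.9). Since $d(x_m,p_m)\le e_{m+1}$, we obtain (3.5). ∎

The thresholds in (1.2) are $\delta_1^*=\mu^*/(2+\mu^*)$ and $\delta_2^*=\mu^*/(2-\mu^*)$. For $0\le\delta\le\delta_i^*(Q)$, define $\rho_i(Q,\delta)=r(Q,\mu_i)$, where $\mu_i\in[0,\mu^*]$ is given by

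$$\mu_1\,r(Q,\mu_1)=\frac{2\delta}{1-\delta},\qquad \mu_2=\frac{2\delta}{1+\delta}. \tag{3.11}$$

By Lemma 3.2, $\mu\mapsto\mu\,r(Q,\mu)$ is an increasing bijection of $[0,\mu^*]$, so $\mu_1$ is well defined. Moreover, $\rho_i(Q,\delta)<1$ exactly when $\delta<\delta_i^*(Q)$.

**Theorem 3.5.** *Let $\kappa,\lambda>0$, $Q=\kappa\lambda$, and $i\in\{1,2\}$.*

(i) *Let $A$ be a monotone vector field on a complete metric space, with nonempty closed zero set $S$. Let $\{x_n\}$ be generated by IP$_i$ with $\lambda_n\le\lambda$ and relative error at most $\delta<\delta_i^*(Q)$. If $i=1$, assume that $\{\lambda_n\}$ is nonincreasing. Suppose that $A$ is metrically subregular with modulus $\kappa$ on a set containing all $y_n$ if $i=1$, or all $x_{n+1}$ if $i=2$. Then $x_n$ converges to a point $\bar x\in S$, and*

$$d(x_n,\bar x)\le C\,\rho_i(Q,\delta)^n\,d(x_0,S)\qquad(n\ge0),$$

*where $C$ depends only on $i$, $Q$, and $\delta$.*

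(ii) *For every $\delta\in[0,\delta_i^*(Q)]$, there is an accretive operator on a Banach space, with nonempty closed zero set $S$ and globally subregular with modulus $\kappa$, that admits an IP$_i$ sequence with $\lambda_n\equiv\lambda$, relative error at most $\delta$, and*

$$d(x_n,S)=\rho_i(Q,\delta)^n\,d(x_0,S)>0\qquad(n\ge0).$$

*For $\delta=\delta_i^*(Q)$, this sequence does not converge.*

*Proof.* For (i), apply case (b) of Lemma 3.4 with $\mu=\mu_1$, or case (a) with $\mu=\mu_2$. Part (ii) is proved in Example 6.2. ∎

*Remark 3.1.* The function $\mu^*(Q)$ interpolates the convex function $1/(4Q+1)$ linearly between the multiples of $1/4$. Hence

$$\delta_1^*(Q)\ge\frac1{8Q+3},\qquad \delta_2^*(Q)\ge\frac1{8Q+1},$$

with equality when $4Q$ is an integer. If $Q\le1/4$, then $a_1\le1/2$ and $a_2=\rho(2a_1-1)\le0$. So $K=1$, and

$$\rho_1=2Q+\frac{2\delta}{1-\delta},\qquad \rho_2=2Q\,\frac{1+\delta}{1-\delta}.$$

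When the relative errors tend to zero, neither algorithm needs monotone parameters. Set $r(0,0)=0$.

**Corollary 3.6.** *Let $\{x_n\}$ be generated by IP$_1$ or IP$_2$, with $\bar\lambda=\limsup_n\lambda_n<\infty$ and $\varepsilon_n=o(d(x_n,x_{n+1}))$. Suppose that either*

(a) *$A$ is metrically subregular on $X$, or*

(b) *$A$ is metrically subregular on each bounded set and $\{x_n\}$ is bounded, as it is when $\sum\varepsilon_n<\infty$.*

*Then $x_n\to\bar x\in S$ and*

$$\limsup_n d(x_n,\bar x)^{1/n}\le r\big(\bar\lambda\operatorname{sreg}_{\bar x}A,\,0\big)<1.$$

*In particular, convergence is R-superlinear if $\lambda_n\to0$ or $\operatorname{sreg}_{\bar x}A=0$.*

*Proof.* Summable errors imply boundedness by (2.2). For IP$_1$, (2.1) and monotonicity give $d(y_n,z)\le d(x_n,z)$ for $z\in S$. Thus in both cases $A$ is subregular on $\{p_n\}$.

For every $\mu\in(0,\mu^*)$, case (a) or (c) of Lemma 3.4 applies to a tail of the sequence. So $x_n$ and $p_n$ converge to some $\bar x\in S$. Apply the lemma again to later tails, with any $\kappa>\operatorname{sreg}_{\bar x}A$ and $\lambda>\bar\lambda$. The upper limit is then at most $r(\kappa\lambda,\mu)$. Let $\mu$, $\kappa$, and $\lambda$ decrease to their lower bounds, using the continuity of $r$ and the bound $r(Q,0)\le2Q$. ∎

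## 4. Finite termination of the algorithm

On a Hadamard manifold, the weak sharp minima-like condition of [22] bounds the field away from zero outside $S$; see [22, Lemma 4.2]. This consequence makes sense in our setting and gives an explicit, though not necessarily optimal, termination bound.

**Theorem 4.1.** *Let $U\subseteq X$ and $\alpha,R>0$. Suppose that $d(x,S)\le R$ and $|\gamma|\ge\alpha$ whenever $x\in U\setminus S$ and $\gamma\in A(x)$. Let $\{x_n\}\subseteq U$ be generated by IP$_2$ with $\lambda_n\le\lambda$ and relative error at most $\delta<\delta_2^*(Q)$, where $Q=R\lambda/\alpha$. Then $x_{n+1}=x_n\in S$ for every $n\ge1$ such that*

$$2\lambda\,\frac{1+\delta}{1-\delta}\,\rho_2(Q,\delta)^{n-1}d(x_0,S)<\alpha.$$

*Proof.* The field is subregular on $U$ with modulus $R/\alpha$. For the stated $n$, Lemma 3.4 with $\mu=\mu_2$ gives $|\gamma_n|\le\lambda B\rho^n<\alpha$. Hence $x_n\in S$. By (2.2), $(1-\delta)d(x_n,x_{n+1})\le u_{n,n+1}\le0$. ∎

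## 5. Applications

### 5.1. Riemannian manifolds

Here vector fields take values in the tangent bundle, and maximality is understood among such fields. A maximal monotone field has closed values, so our algorithms agree with those displayed in section 1.

**Corollary 5.1.** *Let $M$ be a complete simply connected manifold without focal points, and let $A$ be maximal monotone with $S\ne\emptyset$. Then Theorem 3.5(i) and Corollary 3.6 apply to $A$. In Corollary 3.6(b), subregularity near each point of $S$ suffices in place of subregularity on bounded sets.*

*Proof.* Suppose that $z_j\to z$, $v_j\in A(z_j)$, and $\|v_j\|\to0$. Passing to the limit in the monotonicity inequality and using maximality gives $z\in S$. In particular $S$ is closed, and Example 2.1 proves the first assertion.

If subregularity failed on a bounded set, there would be a bounded sequence $z_j$ and $v_j\in A(z_j)$ with $d(z_j,S)>j\|v_j\|$. A subsequence would converge to a point of $S$, contradicting subregularity near that point. ∎

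For Hadamard manifolds, this recovers the convergence assertions of [22, Theorem 3.4]. To measure what nonpositive curvature contributes, we put the one-step argument of [17] and [22, Lemma 3.2(ii)] in exact form.

**Proposition 5.2.** *Let $M$ be a Hadamard manifold, and let $\{x_n\}$ be generated by IP$_2$ with $\lambda_n\le\lambda$ and relative error at most $\delta<1$. Suppose that $A$ is subregular with modulus $\kappa$ at the iterates. Put $Q=\kappa\lambda$ and $\tau=1/(Q(1-\delta^2))$. If $2\delta Q<1$, then*

$$d(x_{n+1},S)\le q\,d(x_n,S),\qquad q=\frac1{\sqrt{1+\tau^2}-\delta\tau}<1.$$

*The factor $q$ is attained in the Euclidean plane, where convergence can fail if $2\delta Q=1$.*

*Proof.* Let $u=\exp_{x_{n+1}}^{-1}x_n$, and let $v\in A(x_{n+1})$ satisfy $\|u-v/\lambda_n\|\le\delta\|u\|$. Put $\xi=v/(\lambda_n(1-\delta^2))$. Expanding squares shows that the error condition is equivalent to $\|u-\xi\|\le\delta\|\xi\|$. With $D=d(x_{n+1},S)$, subregularity gives $\|\xi\|\ge\tau D$.

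For $z\in S$ and $w=\exp_{x_{n+1}}^{-1}z$, monotonicity gives $\langle\xi,w\rangle\le0$. The exponential map of a Hadamard manifold does not decrease distances, so

$$d(x_n,z)\ge\|u-w\|\ge\sqrt{D^2+\|\xi\|^2}-\delta\|\xi\|.$$

The convex function $\sqrt{1+s^2}-\delta s$ equals $1$ at $s=0$ and at $s=2\delta/(1-\delta^2)<\tau$, and it increases strictly beyond the latter point. The estimate follows.

For sharpness, take $M=\mathbb C$, $A(x)=\mathrm ix/\kappa$, $\lambda_n\equiv\lambda$, $x_0\ne0$, and

$$x_n=(1+\mathrm i\tau)\Big(1-\frac{\delta\tau}{\sqrt{1+\tau^2}}\Big)x_{n+1}.$$

Then $\|u-\xi\|=\delta\|\xi\|$ and $|x_{n+1}|=q|x_n|$. If $2\delta Q=1$, each step is the same nontrivial rotation. ∎

For large $Q$, the threshold of IP$_2$ is therefore $1/(2Q)$ on Hadamard manifolds and asymptotic to $1/(8Q)$ in general.

### 5.2. Banach spaces

Example 2.2, Theorem 3.5, and Remark 3.1 give the following result. It requires no reflexivity, smoothness, or strict convexity.

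**Corollary 5.3.** *Let $A$ be an accretive operator on a Banach space with nonempty closed zero set $S$, and suppose that $d(x,S)\le\kappa\|v\|$ whenever $v\in A(x)$. Let $0<\lambda_n\le\lambda$ and $v_{n+1}\in A(x_{n+1})$ satisfy*

$$\|v_{n+1}+\lambda_n(x_{n+1}-x_n)\|\le\delta\lambda_n\|x_{n+1}-x_n\|,\qquad 0\le\delta<\frac1{8\kappa\lambda+1}.$$

*Then $\|x_n-\bar x\|=O(\rho_2(\kappa\lambda,\delta)^n)$ for some $\bar x\in S$.*

## 6. Examples

The first example shows that the Hadamard estimates fail in our setting, even for linear operators.

*Example 6.1.* On $\mathbb R^2$ with the $\ell^1$ norm, let $A(s,t)=(t,t)$. This operator is accretive, since $|s+ht|+(1+h)|t|\ge|s|+|t|$ for $h\ge0$. Its zero set is $\mathbb R\times\{0\}$, and it is subregular with modulus $1/2$.

An exact step from $(0,1)$ with parameter $\lambda$ leads to $(-1,\lambda)/(1+\lambda)$. The distance to the zero $(0,0)$ is unchanged, so (1.1) fails for all $p,c>0$. The rate is $2Q/(1+2Q)$, which exceeds the Hadamard rate $Q/\sqrt{1+Q^2}$ when $Q<3/4$.

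The second example proves Theorem 3.5(ii). One family of operators serves for both algorithms.

*Example 6.2.* Fix $\mu\in[0,\mu^*]$, let $\rho=r(Q,\mu)$, and take $g$ from Lemma 3.3(i). Put

$$e_n=\tfrac12\mu\rho^n,\qquad E_n=\sum_{j=1}^ne_j,\qquad z_n=E_n-Q\rho^n.$$

The sequence $\{z_n\}$ is nondecreasing.

*Step 1: a metric space.* Let $Y$ be the disjoint union of $\mathbb R$ and a sequence of points $p_0,p_1,\dots$. Keep the usual distance on $\mathbb R$. For $m\le n$ and $z\in\mathbb R$, define

$$d_{m,n}=d(p_m,p_n)=\rho^mg(n-m)+E_n-E_m,\qquad d(p_n,z)=Q\rho^n+|z-z_n|.$$

For $l\le m\le n$, the monotonicity of $g$ and (3.2) give

$$\max\{d_{l,m},d_{m,n}\}\le d_{l,n}\le d_{l,m}+d_{m,n}.$$

Letting $j\to\infty$ in (3.2) gives $g(i)\ge2Q(1-\rho^i)$. Therefore

$$|d(p_m,z)-d(p_n,z)|\le2Q(\rho^m-\rho^n)+E_n-E_m\le d_{m,n}.$$

Since $g\le2Q$, we also have

$$d_{m,n}\le Q\rho^m+Q\rho^n+z_n-z_m\le d(p_m,z)+d(p_n,z).$$

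The triangle inequalities involving at least two real points are immediate. So $d$ is a metric.

We need three further properties. For $1\le m<n$,

$$d_{m-1,n}+d_{m,n-1}+e_m+e_n\ge2d_{m,n},\qquad d_{m-1,n-1}=\rho^{-1}d_{m,n}\ge d_{m,n}, \tag{6.1}$$

where the first inequality follows from (3.1). For $n\ge1$ and $z\in\mathbb R$,

$$d(p_n,z)-d(p_{n-1},z)\le Q(\rho^n-\rho^{n-1})+z_n-z_{n-1}=e_n. \tag{6.2}$$

*Step 2: the operator.* Let $\mathcal L$ be the set of $1$-Lipschitz real functions on $Y$. The map $y\mapsto(\varphi(y)-\varphi(p_0))_{\varphi\in\mathcal L}$ embeds $Y$ isometrically in $\ell^\infty(\mathcal L)$. Regard $Y$ as a subset of the first summand of

$$X=\ell^\infty(\mathcal L)\oplus\ell^1,$$

equipped with the sum of the two norms. Let $w_1,w_2,\dots$ be the unit vectors of $\ell^1$, and put

$$v_n=p_{n-1}-p_n+e_nw_n\qquad(n\ge1).$$

Define $A(p_n)=\{\lambda v_n\}$ for $n\ge1$ and $A(z)=\{0\}$ for $z$ in the copy of $\mathbb R$. Let $A$ be empty elsewhere.

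The zero set $S$ is the copy of $\mathbb R$, which is complete and hence closed. Since $d_{n-1,n}=(1-\mu/2)\rho^n$, we have

$$\|v_n\|=\rho^n,\qquad d(p_n,S)=Q\rho^n=\kappa\|\lambda v_n\|.$$

Thus $A$ is globally subregular with modulus $\kappa$.

*Step 3: accretivity.* Fix $1\le m<n$. Put $\beta=d_{m,n}-d_{m,n-1}\ge0$, and consider the $1$-Lipschitz function

$$\varphi(y)=\min\{d(y,p_n),\ \beta+d(y,p_{n-1})\}.$$

It satisfies $\varphi(p_n)=0$, $\varphi(p_m)=d_{m,n}$, and $\varphi(p_{n-1})\le\beta$. By (6.1),

$$\varphi(p_{m-1})-\varphi(p_{n-1})\ge\min\{d_{m-1,n}-\beta,\ d_{m-1,n-1}\}\ge d_{m,n}-e_m-e_n.$$

Using the coordinate $\varphi$ and the $\ell^1$ component, we obtain, for every $s\ge0$,

$$\begin{aligned}
\|p_m-p_n+s(v_m-v_n)\|
&\ge(1-s)d_{m,n}+s(d_{m,n}-e_m-e_n)+s(e_m+e_n)\\
&=d_{m,n}.
\end{aligned}$$

For $z\in S$, the coordinate $\varphi=d(\cdot,z)$ and (6.2) give

$$\|p_n-z+sv_n\|\ge(1-s)d(p_n,z)+s\,d(p_{n-1},z)+se_n\ge d(p_n,z).$$

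The condition is trivial for two zeros. Hence $A$ is accretive.

*Step 4: the sequences.* The sequence $x_n=p_n$ satisfies IP$_2$ with $\lambda_n\equiv\lambda$ and $\varepsilon_n=e_{n+1}$. Its relative error is $\mu/(2-\mu)$, and $d(x_n,S)=Q\rho^n$.

For IP$_1$, take $y_n=p_{n+1}$ and $x_n=p_n+e_{n+1}w_{n+1}$. Then $x_n=y_n+v_{n+1}$, so $y_n$ is a $0$-proximal point of $x_n$ with parameter $\lambda$. Moreover,

$$\|x_{n+1}-y_n\|=e_{n+2},\qquad \|x_{n+1}-x_n\|=\rho^{n+1}+e_{n+2}.$$

The relative error is therefore $\mu\rho/(2+\mu\rho)$, and $d(x_n,S)=(Q+\mu\rho/2)\rho^n$.

With $\mu=\mu_i$ from (3.11), the relative error of the IP$_i$ sequence is exactly $\delta$, and $\rho=\rho_i(Q,\delta)$. If $\delta=\delta_i^*(Q)$, then $\rho=1$ and the steps have constant positive length, so the sequence does not converge. This completes the proof of Theorem 3.5. ∎

## References

[1] J.-B. Baillon and R. E. Bruck, *The rate of asymptotic regularity is $O(1/\sqrt n)$*, in Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, pp. 51–81.

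[2] A. Bërdëllima, F. Lauster, and D. R. Luke, *α-firmly nonexpansive operators on metric spaces*, arXiv:2104.11302, 2021.

[3] M. Bravo and R. Cominetti, *Sharp convergence rates for averaged nonexpansive maps*, Israel J. Math., 227 (2018), pp. 163–188.

[4] M. Bravo, R. Cominetti, and M. Pavez-Signé, *Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces*, Math. Program., 175 (2019), pp. 241–262.

[5] P. Chaipunya and F. Kohsaka, *The proximal point method and its two variants for monotone vector fields in Hadamard spaces*, arXiv:2605.01354, 2026.

[6] R. Cominetti, J. A. Soto, and J. Vaisman, *On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math., 199 (2014), pp. 757–772.

[7] M. G. Crandall and T. M. Liggett, *Generation of semi-groups of nonlinear transformations on general Banach spaces*, Amer. J. Math., 93 (1971), pp. 265–298.

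[8] A. Davydov, S. Jafarpour, A. V. Proskurnikov, and F. Bullo, *Non-Euclidean monotone operator theory and applications*, arXiv:2303.11273, 2023.

[9] D. Descombes and U. Lang, *Convex geodesic bicombings and hyperbolicity*, Geom. Dedicata, 177 (2015), pp. 367–384.

[10] R. Gulliver, *On the variety of manifolds without conjugate points*, Trans. Amer. Math. Soc., 210 (1975), pp. 185–201.

[11] Y. Kobayashi, *Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups*, J. Math. Soc. Japan, 27 (1975), pp. 640–665.

[12] U. Kohlenbach, G. López-Acedo, and A. Nicolae, *Moduli of regularity and rates of convergence for Fejér monotone sequences*, Israel J. Math., 232 (2019), pp. 261–297.

[13] F. Lauster and D. R. Luke, *Convergence of proximal splitting algorithms in CAT(κ) spaces and beyond*, arXiv:2105.05691, 2021.

[14] D. Leventhal, *Metric subregularity and the proximal point method*, J. Math. Anal. Appl., 360 (2009), pp. 681–688.

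[15] C. Li, G. López, and V. Martín-Márquez, *Monotone vector fields and the proximal point algorithm on Hadamard manifolds*, J. Lond. Math. Soc. (2), 79 (2009), pp. 663–683.

[16] M. S. Louzeiro, R. Serra, and S. Vieira, *Inexact proximal method on Hadamard manifolds*, arXiv:2611.26873, 2026.

[17] F. J. Luque, *Asymptotic convergence analysis of the proximal point algorithm*, SIAM J. Control Optim., 22 (1984), pp. 277–293.

[18] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.

[19] R. T. Rockafellar, *Advances in convergence and scope of the proximal point algorithm*, J. Nonlinear Convex Anal., 22 (2021), pp. 2347–2374.

[20] M. V. Solodov and B. F. Svaiter, *A hybrid projection-proximal point algorithm*, J. Convex Anal., 6 (1999), pp. 59–70.

[21] G.-J. Tang and N.-J. Huang, *Rate of convergence for proximal point algorithms on Hadamard manifolds*, Oper. Res. Lett., 42 (2014), pp. 383–387.

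[22] J. Wang, C. Li, G. Lopez, and J.-C. Yao, *Proximal point algorithms on Hadamard manifolds: Linear convergence and finite termination*, SIAM J. Optim., 26 (2016), pp. 2696–2729.
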